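# The bootstrap: when to smooth, and by how much

Claude

*Autonomous unpublished manuscript*

## SUMMARY

Silverman & Young (1987) gave a sufficient condition for smoothing to improve the bootstrap estimate of a linear functional $A=\int a\,dF$ with smooth $a$. Here $a$ may be any measurable function of polynomial growth, provided the density $f$ has enough moments and finite weighted Fisher information. A single number $\Gamma\in[-\infty,\infty)$ then governs the problem. At every sample size, slight smoothing reduces the mean square error if $\Gamma<0$ and increases it if $\Gamma>0$. A smoothing parameter of order $n^{-1/2}$ can save a non-vanishing number of observations if and only if $\Gamma<0$, and an unbounded number if and only if $(a-A)f^{1/2}$ lies outside the Sobolev space $H^1$.

For a normal kernel and a twice differentiable density with light tails, the large-sample results extend to smooth functions of linear functionals and to an estimated variance matrix. The criterion then acquires further terms. At a contaminated normal distribution these reverse the verdict that linear approximation gives for the correlation coefficient. Finally, suppose that $\Gamma=-\infty$, the leading bias is non-zero, $f$ is smooth and positive, and $a$ is bounded and Lipschitz outside a ball. With a normal kernel, a data-based smoothing parameter is then shown to achieve asymptotically the whole of the best gain available from slight smoothing.

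*Some key words and phrases:* bootstrap; deficiency; Fisher information; kernel; smoothed bootstrap; smoothing parameter; Sobolev space.

## 1. INTRODUCTION

### 1.1 The smoothed bootstrap

Let $X_1,\dots,X_n$ be independent copies of an $r$-vector $X$ with distribution $F$ and density $f$, and let $F_n$ be their empirical distribution. The bootstrap (Efron, 1979) estimates a functional $\alpha(F)$ by $\alpha(F_n)$. Its smoothed version is $\alpha(\hat F_h)$, where $\hat F_h$ is the distribution of

$$c(X^*+hV^{1/2}\xi),\qquad c=(1+\kappa h^2)^{-1/2}.$$

Here $X^*$ is drawn from $F_n$, the matrix $V$ is positive definite, and $\xi$ is drawn independently from a symmetric density $K$ with identity variance matrix. The values $\kappa=0$ and $\kappa=1$ give unshrunk and shrunk smoothing, and all our theorems cover both. The gain from smoothing is

$$g_n(h)=\mathrm{MSE}\{\alpha(F_n)\}-\mathrm{MSE}\{\alpha(\hat F_h)\}.$$

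If the mean square errors are asymptotic to $\sigma^2/n$, the gain is worth about $n^2g_n(h)/\sigma^2$ observations (Hodges & Lehmann, 1970).

Write $D_V=\sum V_{ij}\partial_i\partial_j$. Theorems 1 and 2 of Silverman & Young (1987) concern $\alpha(F)=\int a\,dF$, with $a$ smooth and $V$ fixed. They state that $g_n(h)>0$ for some $h$ if

$$\operatorname{cov}\{a(X),\,D_Va(X)-\kappa X\cdot\nabla a(X)\}<0. \tag{1.1}$$

Those authors treated other functionals by a linear approximation whose error was neglected. They left open how much to smooth, and how to make the decision from the data.

### 1.2 Earlier work and present results

Hall, DiCiccio & Romano (1989) showed that smoothing has only second-order effects for functions of vector means, although it can improve the rate of convergence for the variance of a quantile. De Angelis & Young (1992) review mean square error expansions in smooth problems, and we claim no novelty for the form of such expansions when $a$ is smooth. Young (1988) and Wang (1995) proposed data-based procedures. Larger gains are known for particular non-smooth problems on the line: the distribution function (Azzalini, 1981; Reiss, 1981), quantiles (Falk, 1984), and functionals with discontinuous influence functions (Fernholz, 1997).

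Section 2 gives one criterion for all measurable $a$ of polynomial growth, in any dimension. It reduces to (1.1) for smooth $a$, and it locates the exact boundary between bounded and unbounded savings. That boundary is not continuity of $a$. The price is a mild condition on $f$, and we show that some such condition is needed. Section 3 gives the criterion for nonlinear functionals, again without smoothness of $a$. Section 4 chooses $h$ from the data when the saving is unbounded.

Measuring a Sobolev norm by small differences is a standard device; see Bourgain, Brezis & Mironescu (2001). So is multiplication by $f^{1/2}$, the ground-state transformation. All our comparisons concern small $h$, and the sign of $g_n(h)$ at fixed $n$ is left undecided in the boundary case $\Gamma=0$.

## 2. LINEAR FUNCTIONALS

In this section $V$ is fixed and $\alpha(F)=\int a\,dF$. By subtracting a constant we take $Ea(X)=0$. Put $\rho=f^{1/2}$, $u=a\rho$ and $\langle x\rangle=1+|x|$. Derivatives are weak derivatives, $H^1$ is the space of square-integrable functions with square-integrable gradient, and $C$ denotes a generic constant. Our basic assumption is as follows.

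**(A)** For some $p\ge0$, the Borel function $a$ satisfies $|a(x)|\le C\langle x\rangle^p$, and $E|X|^{2p+2}$, $E|\xi|^{2p+2}$ and $\int\langle x\rangle^{2p}|\nabla\rho|^2$ are finite.

For bounded $a$, this asks only that $F$ have finite variance and finite Fisher information for location. With $|y|_V^2=y^{\mathrm T}Vy$, define

$$\Gamma=\Gamma(a)=\int a^2|\nabla\rho|_V^2-\int|\nabla u|_V^2+\tfrac12\kappa\int a^2\operatorname{div}(xf). \tag{2.1}$$

The first and last integrals are finite by (A). The middle one is taken to be infinite if $u\notin H^1$, so that $\Gamma=-\infty$ exactly in that case. When $a$ is smooth and integration by parts is permitted, $\Gamma$ equals the covariance in (1.1).

**THEOREM 1**

*Under (A), for every $n$,*

$$\lim_{h\to0}\,nh^{-2}g_n(h)=-\Gamma .$$

*If $\Gamma<0$, and in particular if $u\notin H^1$, then for each $n$ all sufficiently small $h>0$ reduce the mean square error. If $\Gamma>0$, there is $h_0>0$ such that every $h\in(0,h_0]$ increases it for every $n$.*

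*Proof*

After a linear change of variable we may take $V=I$. Let $w_h(x)=Ea\{c(x+h\xi)\}$ and $b(h)=Ew_h(X)$. The smoothed estimate is $n^{-1}\sum w_h(X_i)$, so

$$g_n(h)=n^{-1}\{\operatorname{var}a(X)-\operatorname{var}w_h(X)\}-b(h)^2. \tag{2.2}$$

Let $\varphi$ be the characteristic function of $K$, let $\hat u$ be the unitary Fourier transform of $u$, and put

$$S(h)=\int\{1-\varphi(h\omega)^2\}|\hat u(\omega)|^2d\omega .$$

The function $\varphi$ is real, has modulus less than one away from the origin, and vanishes at infinity. Hence $1-\varphi\le C(1-\varphi^2)$. Also $1-\varphi(\omega)^2\le|\omega|^2$, with asymptotic equality at the origin. Dominated convergence, or Fatou's lemma if $u\notin H^1$, gives

$$h^{-2}S(h)\to\int|\nabla u|^2\in[0,\infty]. \tag{2.3}$$

We shall show that, as $h\to0$,

$$\operatorname{var}a(X)-\operatorname{var}w_h(X)=S(h)-h^2\int a^2\{|\nabla\rho|^2+\tfrac12\kappa\operatorname{div}(xf)\}+o\{S(h)+h^2\}, \tag{2.4}$$

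$$b(h)=\begin{cases}\tfrac12\beta h^2+o(h^2)&(u\in H^1),\\ o\{hS(h)^{1/2}\}&(u\notin H^1),\end{cases} \tag{2.5}$$

where $\beta=2\int(a\nabla\rho-\nabla u)\cdot\nabla\rho+\kappa\int a\operatorname{div}(xf)$. The theorem follows at once from (2.2)–(2.5).

Suppose first that $\kappa=0$. Write $Pv(x)=Ev(x+h\xi)$, $a'=a(x+h\xi)$ and $\delta=\rho(x+h\xi)-\rho(x)$. In $L^2\{dx\,K(\xi)d\xi\}$,

$$\delta/h\to\xi\cdot\nabla\rho,\qquad a\delta/h\to a\,\xi\cdot\nabla\rho,\qquad a'\delta/h\to a\,\xi\cdot\nabla\rho. \tag{2.6}$$

To see this, write $\delta/h=\int_0^1\xi\cdot\nabla\rho(x+sh\xi)\,ds$. Continuity of translation gives, for each $\xi$,

$$\int(\langle x\rangle+|\xi|)^{2p}\,|\delta/h-\xi\cdot\nabla\rho|^2dx\to0 .$$

The left side is at most $C\langle\xi\rangle^{2p+2}$, so its expectation also tends to zero. Moreover $a'\to a$ locally in measure, whence $E\int(a'-a)^2(\xi\cdot\nabla\rho)^2\to0$ by dominated convergence. This proves (2.6).

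Now $\rho\,Pa=Pu-R$, where $R(x)=E(a'\delta)$. Since $E\xi=0$, (2.6) shows that $\|R\|=o(h)$, the norm being that of $L^2(dx)$. Expanding the square,

$$\int(Pa)^2f=\|Pu\|^2-2\int uR-2\int(Pu-u)R+\|R\|^2. \tag{2.7}$$

By Plancherel's theorem, $\|Pu\|^2=\|u\|^2-S(h)$ and $\|Pu-u\|^2\le CS(h)$. The last two terms of (2.7) are therefore $o\{S(h)+h^2\}$.

The substitution $(x,\xi)\mapsto(x+h\xi,-\xi)$ preserves the measure, interchanges $a$ and $a'$, and reverses the sign of $\delta$. Thus

$$\int uR=E\int aa'\rho\,\delta=-E\int aa'(\rho+\delta)\delta .$$

Adding the two expressions and using (2.6),

$$-2\int uR=E\int aa'\delta^2=h^2\int a^2|\nabla\rho|^2+o(h^2).$$

For the bias, symmetry of $K$ gives

$$b(h)=E\int a\{(\rho+\delta)^2-\rho^2\}=-2\int\{1-\varphi(h\omega)\}\,\hat u\,\overline{\hat\rho}\;d\omega+h^2\int a|\nabla\rho|^2+o(h^2).$$

If $u\in H^1$, dominated convergence yields (2.5). If not, split the Fourier integral at $|\omega|=M$. The inner part is $O(h^2)$, which is $o\{hS(h)^{1/2}\}$ by (2.3). By the Cauchy–Schwarz inequality the outer part is at most

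$$ChS(h)^{1/2}\Big(\int_{|\omega|>M}|\omega|^2|\hat\rho|^2\Big)^{1/2},$$

and letting $M\to\infty$ gives (2.5). In either case $b(h)^2=o\{S(h)+h^2\}$, so (2.7) gives (2.4).

Now let $\kappa=1$, and let $P$ have parameter $ch$, so that $w_h(x)=(Pa)(cx)$. The density of $cX$ is

$$c^{-r}f(x/c)=f+\tfrac12h^2\operatorname{div}(xf)+o(h^2)\quad\text{in }L^1(\langle x\rangle^{2p}dx),$$

because $\operatorname{div}(xf)$ lies in that space and dilation is continuous there. Also $|Pa|\le C\langle x\rangle^p$, and $Pa\to a$ locally in measure. Hence

$$Ew_h(X)^j=\int(Pa)^jf+\tfrac12h^2\int a^j\operatorname{div}(xf)+o(h^2)\qquad(j=1,2).$$

The stated properties of $\varphi$ show that $\{1-\varphi(c\omega)^2\}/\{1-\varphi(\omega)^2\}\to1$ uniformly in $\omega\neq0$, so $S(ch)=S(h)\{1+o(1)\}$. The unshrunk case now gives (2.4) and (2.5), and the proof is complete.

The next theorem gives the size of the gain. Part of it uses a further condition.

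**(B)** The second derivatives of $f$ are integrable against $\langle x\rangle^p$.

Under (B), Taylor's formula applied to $f$ gives $b(h)=\frac12\beta h^2+o(h^2)$ even if $u\notin H^1$, with

$$\beta=\int a\dot f,\qquad \dot f=D_Vf+\kappa\operatorname{div}(xf).$$

For general $V$, replace $\varphi(h\omega)$ by $\varphi(hV^{1/2}\omega)$ in $S(h)$. In all cases $\beta$ denotes $\lim 2b(h)/h^2$.

**THEOREM 2**

*Assume (A).*

*(i) If $h^2=\tau/n$ with $\tau>0$ fixed, then $n^2g_n(h)$ tends to $-\tau\Gamma-\frac14\tau^2\beta^2$ when $\Gamma$ is finite, and to $+\infty$ when $\Gamma=-\infty$. The limit is thus positive for some $\tau$ if and only if $\Gamma<0$, and infinite if and only if $u\notin H^1$.*

*(ii) Suppose that $\Gamma$ is finite or (B) holds, and that $\beta\ne0$. Let $G_n=\sup_{0\le h\le h_0}g_n(h)$, where $h_0>0$ is fixed and sufficiently small. If $\Gamma$ is finite then*

$$n^2G_n\to\{\min(\Gamma,0)\}^2/\beta^2,$$

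*and for $\Gamma<0$ this limit is attained by $h^2=-2\Gamma/(n\beta^2)$. If $\Gamma=-\infty$ then*

$$G_n\sim\sup_{h>0}\{n^{-1}S(h)-\tfrac14\beta^2h^4\}. \tag{2.8}$$

*Proof*

Part (i) follows on substituting (2.3)–(2.5) in (2.2). When $\Gamma$ is finite the convergence is uniform for bounded $\tau$.

For (ii), choose $h_0$ so that $g_n(h)\le C\{S(h)+h^2\}/n-\beta^2h^4/8$ on $[0,h_0]$. If $\Gamma$ is finite, $g_n(h)>0$ forces $nh^2\le C$, and it remains only to maximize the quadratic in (i).

If $\Gamma=-\infty$, let $\bar g_n(h)$ be the expression maximized in (2.8). Both $g_n$ on $[0,h_0]$ and $\bar g_n$ can be positive only where $h^4\le CS(h)/n$. On that set $h\to0$ uniformly, since $S$ is bounded, and $g_n-\bar g_n=o\{S(h)/n\}$. For an integer $k$, the inequality $1-\cos kx\le k^2(1-\cos x)$ gives $S(h)\le k^2S(h/k)$. On the same set, therefore,

$$\bar g_n(h/k)\ge(k^{-2}-Ck^{-4})S(h)/n .$$

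Fixing $k$ large shows that $S(h)/n\le C\sup\bar g_n$ there. This proves (2.8) and completes the proof.

If $S(h)\sim sh^\gamma$ with $0<\gamma<2$, then (2.8) gives

$$h_{\rm opt}\sim\{\gamma s/(n\beta^2)\}^{1/(4-\gamma)},\qquad G_n\sim(1-\tfrac14\gamma)\,s\,h_{\rm opt}^\gamma/n .$$

The known gain of order $n^{-4/3}$ for a distribution function is the case $\gamma=1$.

To illustrate, let $X$ be standard normal, and estimate $m(\lambda)=E|X|^\lambda$, $\lambda>0$, by unshrunk smoothing with a normal kernel and $V=1$. Here $\beta=\lambda m(\lambda)$. For $\lambda\le\frac12$ we have $\Gamma=-\infty$, so the saving is unbounded although $a$ is continuous. For $\lambda>\frac12$,

$$\Gamma=\lambda\{(\lambda-1)m(2\lambda-2)-m(\lambda)^2\}.$$

This is negative for $\lambda\le1$, and equals $\lambda(\lambda-1)\operatorname{cov}(|X|^\lambda,|X|^{\lambda-2})$ for $\lambda>1$. Slight smoothing therefore helps for $\lambda<2$ and harms for $\lambda>2$. For $\lambda=1$ the best choice is $h^2\sim2/n$, and it saves $2/(\pi-2)$ observations in the limit.

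Some condition on $f$ is needed in Theorem 1. Suppose that $A=\operatorname{pr}(X>0)<1$ is estimated by the same smoothing, and that $f$ is bounded, with $f(0-)=0<f(0+)$. If $Q$ is the normal tail probability, then

$$nh^{-1}g_n(h)\to f(0+)\int_0^\infty\{2(1-A)Q-Q^2\}.$$

The limit is negative for $A$ near one, although $u\notin H^1$.

## 3. NONLINEAR FUNCTIONALS

### 3.1 The full criterion

Let $\alpha(F)=H(\mu)$ with $\mu=\int a\,dF$, where $a$ is now a Borel function with values in a separable Hilbert space and is no longer centred. This includes smooth functions of moments and of the probabilities of arbitrary regions, and quadratic functionals such as Gini's mean difference. The smoothing may use a fixed matrix $V$, in which case we put $\iota=0$. It may instead use the sample variance matrix, with divisor $n$, in which case we put $\iota=1$ and $V=\operatorname{var}X$. We assume the following.

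**(C)** The kernel is normal, $\|a(x)\|$ has polynomial growth, and $f$ satisfies (A) and (B) for all $p$. The function $H$ has five bounded Fréchet derivatives near $\mu$, and $\sup_{h\le1}E\alpha(\hat F_h)^4$ grows at most polynomially in $n$.

Define

$$\psi(x)=H'(\mu)\{a(x)-\mu\},\qquad\psi_2(x,y)=H''(\mu)\{a(x)-\mu,\,a(y)-\mu\},$$

and put $\beta=\int\psi\dot f$ and $M_{ij}=\int\psi\,\partial_i\partial_jf$. The criterion is

$$\Gamma^*=\Gamma(\psi)+\tfrac12\beta E\psi_2(X,X)+\operatorname{cov}\{\psi(X),\zeta(X)\}, \tag{3.1}$$

where

$$\zeta(x)=\int\psi_2(x,y)\dot f(y)\,dy+\iota\,(x-EX)^{\mathrm T}M(x-EX).$$

**THEOREM 3**

*Under (C), both parts of Theorem 2 hold for $\alpha$, with $\Gamma^*$ in place of $\Gamma$ and with $u=\psi f^{1/2}$.*

The proof is given in Section 3.3. Linear approximation retains only the first term of (3.1). The other terms are finite, so the approximation gives the correct answer whenever $\psi f^{1/2}\notin H^1$. For smooth $\psi$ the terms are all of the same order, and the approximation can give the wrong sign.

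### 3.2 The transformed correlation coefficient

For a bivariate distribution, let $Z_1,Z_2$ be the coordinates scaled to have unit second moments, and put $\theta=EZ_1Z_2$. When the mean is zero, the large-sample standard deviation of the variance-stabilized sample correlation is $n^{-1/2}\alpha(F)$, where

$$\alpha(F)^2=(1-\theta^2)^{-2}E\{Z_1Z_2-\tfrac12\theta(Z_1^2+Z_2^2)\}^2. \tag{3.2}$$

Like Silverman & Young, we work with this functional, with moments taken about zero, rather than with the finite-sample standard deviation. They proved that the linear criterion for shrunk smoothing is negative for every affine image of a radially symmetric distribution. Subject to the adequacy of their approximations, they concluded that smoothing is advantageous throughout that class.

Let $F$ be radially symmetric, with $V=\operatorname{var}X=I$ and with $f$ as in (C). Put $k_j=E|X|^{2j}/(2^jj!)$ and $k=k_2$, and define

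$$\nu=9k_4-12kk_3+8k^3-k^2,\qquad\chi=6k_3-8k^2+2k,\qquad B=11k^2-k-12k_3 .$$

It is shown below that, for either kind of smoothing with a normal kernel,

$$4k^2\Gamma^*=-(k+3)\nu+2k(k-1)\{(1-\iota)\chi-2B\}. \tag{3.3}$$

By contrast, the linear criterion for shrunk smoothing is

$$\Gamma(\psi)=-\{2\nu+(k-1)\chi\}/(2k). \tag{3.4}$$

At the normal distribution both criteria equal $-4$. Now take the contaminated normal $0.9N(0,I)+0.1N(0,16I)$, rescaled to unit variance. Then $k=4.24$, $k_3=26.272$ and $k_4=167.7952$, so that

$$\Gamma(\psi)\approx-189.0,\qquad\Gamma^*\approx24.5\ \ (\iota=0),\qquad\Gamma^*\approx16.0\ \ (\iota=1).$$

The linear criterion strongly favours smoothing. By Theorem 3, however, every choice $h^2=\tau/n$ increases the mean square error for all large $n$, and the best saving from slight smoothing tends to zero observations. The cause is the term in $B$. The unsmoothed estimate is already biased downwards, and smoothing lowers it further.

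### 3.3 Technical details

*Proof of Theorem 3*

We first express the estimate as a fixed smooth function of an average. Let $\mathcal U$ be a closed ball of positive definite matrices centred at $V$, and let $K_U$ be the normal density with variance $U$. Regard

$$W_h(x):U\mapsto\int a\{c(x+hz)\}K_U(z)\,dz$$

as an element of a Hilbert–Sobolev space of functions on $\mathcal U$, of order high enough to embed in $C^6$. Derivatives with respect to $U$ fall on $K_U$. Hence, for some $\eta>0$,

$$\|W_h(x)-W_0(x)\|\le C\int\|a\{c(x+hz)\}-a(x)\|\,e^{-\eta|z|^2}dz,$$

and this tends to zero in $L^j(F)$ for every $j$.

Put $Y_h=(W_h(X),X,XX^{\mathrm T})$, with mean $m_h$, centred version $Y_h^\circ$ and sample average $\bar Y_h$. Define $\Phi(y,y_1,y_2)$ to be $H\{y(V)\}$ if $\iota=0$ and $H\{y(y_2-y_1y_1^{\mathrm T})\}$ if $\iota=1$. Then $\Phi$ has five bounded derivatives near $m_0$, and $\alpha(\hat F_h)=\Phi(\bar Y_h)$ when $\bar Y_h$ is near $m_0$.

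The Marcinkiewicz–Zygmund inequality in Hilbert space gives $E\|\bar Y_h-m_h\|^j=O(n^{-j/2})$ for every $j$, uniformly in $h$. For small $h$, the event that $\bar Y_h$ is not near $m_0$ thus has probability smaller than any power of $n^{-1}$, and by (C) its contribution is negligible.

Expand $\{\Phi-\alpha(F)\}^2$ about $m_h$ to fourth order. The remainder has expectation $O(n^{-5/2})$. The cubic and quartic terms together have expectation $n^{-2}C_h+O(n^{-3})$. Here $C_h$ is formed from derivatives at $m_h$ and the second and third moments of $Y_h^\circ$, so $C_h\to C_0$ as $h\to0$. Put $d(h)=\Phi(m_h)-\alpha(F)$ and $v(h)=\operatorname{var}\{\Phi'(m_h)Y_h\}$. Subtracting the expansions at $h$ and at $0$ gives

$$g_n(h)=n^{-1}\big[v(0)-v(h)-d(h)E\{\Phi''(m_h)(Y_h^\circ,Y_h^\circ)\}\big]-d(h)^2+\varepsilon_n(h). \tag{3.5}$$

The error $\varepsilon_n(h)$ is $O(n^{-2})$ uniformly for small $h$, and is $o(n^{-2})$ as $n\to\infty$ and $h\to0$. Since $W_0(x)$ is constant in $U$, the expectation in (3.5) tends to $E\psi_2(X,X)$.

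Let $\mu_h(U)=EW_h(X)(U)$, and transfer the convolution from $a$ to $f$. Condition (B) and the heat equation for $K_U$ give

$$\mu_h(V)=\mu+\tfrac12h^2\int a\dot f+o(h^2),\qquad\mu_h'(V)[U]=\tfrac12h^2\int a\,D_Uf+o(h^2).$$

Therefore $d(h)=\frac12\beta h^2+o(h^2)$. Let $w_h$ be the function of Section 2 formed from $\psi$. Since $\int\dot f=0$, the chain rule gives, up to an additive constant,

$$\Phi'(m_h)Y_h=w_h(X)+\tfrac12h^2\zeta(X)+o(h^2)\quad\text{in }L^2(F).$$

Consequently

$$v(h)=\operatorname{var}w_h(X)+h^2\operatorname{cov}\{\psi(X),\zeta(X)\}+o(h^2). \tag{3.6}$$

Equations (2.4), (3.5) and (3.6) give the same expansion as in the linear case, with $\Gamma^*$ for $\Gamma$ and with the extra error $\varepsilon_n(h)$. Part (i) follows. In part (ii), if $\Gamma^*$ is finite, a positive gain still forces $nh^2\le C$, and there $\varepsilon_n(h)=o(n^{-2})$. If $\Gamma^*=-\infty$, it forces $h^4\le CS(h)/n+Cn^{-2}$. The earlier argument then applies with additional errors $O(n^{-2})$. These are negligible, because $n^2$ times the right side of (2.8) tends to infinity. This completes the proof.

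We turn to (3.3) and (3.4). Expression (3.2) equals $\frac14E(U_+^2-U_-^2)^2$, where $U_\pm$ are $Z_1\pm Z_2$ scaled to have unit second moments. Under $\hat F_h$ such linear forms have fourth moment at most $\max(n,3)$, so the growth condition in (C) holds.

Let $\Delta_{ij}$ be the error in the $(i,j)$ sample moment, and put $N=\Delta_{20}+\Delta_{02}$ and $L=\Delta_{22}-kN$. To second order in these errors,

$$\alpha(F_n)^2=k+L+\{k(\Delta_{20}^2+\Delta_{20}\Delta_{02}+\Delta_{02}^2)-N\Delta_{22}+4k\Delta_{11}^2-\Delta_{11}(\Delta_{31}+\Delta_{13})\}.$$

Each moment of $X$ of total order $2j$ is $k_j$ times the corresponding standard normal moment. Multiplied by $n$, the variances of $\Delta_{20}$, $\Delta_{11}$ and $\Delta_{22}$ are therefore $3k-1$, $k$ and $9k_4-k^2$. Likewise the covariances of $(\Delta_{20},\Delta_{02})$, $(\Delta_{20},\Delta_{22})$ and $(\Delta_{11},\Delta_{31})$ are $k-1$, $3k_3-k$ and $3k_3$. It follows that $n\operatorname{var}L=\nu$, that $n\operatorname{cov}(L,N)=\chi$, and that the expression in braces has mean $B/n$. Taking the square root,

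$$\tfrac12E\psi_2(X,X)=\tfrac12k^{-1/2}B-\tfrac18k^{-3/2}\nu .$$

Shrinkage has no effect, since $\alpha$ is scale invariant. Put $t=h^2$. To first order in the errors, $\alpha^2-1$ is the covariance of the squared coordinates divided by the product of their means. Adding the normal perturbation leaves that covariance unchanged to this order, and so

$$\alpha(\hat F_h)^2=1+(1+t)^{-2}\Big\{k-1+L+(1-\iota)\frac{(k-1)t}{1+t}N\Big\}+\cdots .$$

Hence $\beta=-2(k-1)k^{-1/2}$, and

$$\frac{dv}{dt}\Big|_{t=0}=\frac{-(k+1)\nu+(1-\iota)k(k-1)\chi}{2k^2}.$$

By (3.6), adding $\frac12\beta E\psi_2(X,X)$ to this derivative gives $\Gamma^*$, and (3.3) follows. Finally, $2k^{1/2}\psi(x)=x_1^2x_2^2-k|x|^2+k$, and substitution in (1.1) gives (3.4).

## 4. EMPIRICAL CHOICE OF THE SMOOTHING PARAMETER

We return to linear functionals with fixed $V$. A data-based $h$ is correlated with the estimate. Since the gain is much smaller than the variance, even a weak correlation could destroy it, and consistent estimation of the best $h$ is not enough. We therefore select $h$ by exponential weights, as in the mechanism of McSherry & Talwar (2007). The correlation is controlled by deleting one observation, as in the stability arguments of Bousquet & Elisseeff (2002).

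In this section functions of $h$ are written as functions of $t=h^2$. Let $\hat A_t$ be the smoothed estimate, and put

$$D_t=\hat A_t-\hat A_0,\qquad e_t(x)=\operatorname{var}a(x+t^{1/2}V^{1/2}\xi).$$

The rule needs only the order of magnitude of the best $t$. This is supplied by a positive sequence $T=T_n\to0$ such that

$$Ee_T(X)\asymp nT^2, \tag{4.1}$$

meaning that the ratio is bounded away from zero and infinity. Put $q=\lceil\log(2+nT)\rceil$. For $j=1,\dots,q^2$, define

$$t_j=jT/q,\qquad\hat g_j=n^{-2}\sum_ie_{t_j}(X_i)-(qD_{1/q})^2t_j^2,\qquad\hat\pi_j\propto\exp(q\hat g_j/T^2),$$

with $\sum\hat\pi_j=1$. Choose $\hat t=t_j$ with probability $\hat\pi_j$. No derivative of $a$ is involved.

**THEOREM 4**

*Suppose that $K$ is normal, $a$ is bounded, (A) and (B) hold, $\Gamma=-\infty$ and $\beta\neq0$. If (4.1) holds, then*

$$\mathrm{MSE}(\hat A_0)-\mathrm{MSE}(\hat A_{\hat t})\sim G_n .$$

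*If $a$ is also Lipschitz outside a ball, a single sequence $T_n$, depending only on $a$ and $V$, satisfies (4.1) for all such $F$ with a continuous positive density.*

*Proof*

Take $V=I$ and $Ea(X)=0$, and let $d_t=w_t-a$. As $t\to0$,

$$Ee_t(X)\sim S(t),\qquad Ed_t(X)^2=O\{S(t)\},\qquad E\{a(X)d_t(X)\}=O\{S(t)\}. \tag{4.2}$$

For the first relation, write $Ee_t(X)=\int P(a^2)f-\int(Pa)^2f$. By (B) the first integral is $Ea(X)^2+O(t)$, and the second was evaluated from (2.7). When $\kappa=0$ the second relation follows from $\rho d_t=Pu-u-R$. Shrinkage changes $d_t(x)$ by at most $Ct^{1/2}|x|$, apart from replacing $h$ by $ch$, because $|\nabla Pa|\le Ct^{-1/2}$. The third relation follows from the second and (2.4).

Put $m=nT$. By (4.1), $m\to\infty$ and $m\le Cn^{1/2}$, so $q\to\infty$ and $qT\to0$. For the normal kernel $S(t)$ is increasing and concave, with $S(0)=0$. Hence

$$S(t)/n\le C(T^2+Tt),\qquad S(t)/n\ge C^{-1}Tt\quad(t\le T).$$

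It follows that $G_n\asymp T^2$ and that the supremum in (2.8) is attained at some $t\le CT$. Moving this $t$ to the next grid point on its right loses only $O(T^2/q)$.

Consider first the non-random analogue of the rule. Let

$$\gamma=\{qb(1/q)\}^2,\qquad\bar g_j=n^{-1}Ee_{t_j}(X)-\gamma t_j^2,\qquad\pi_j\propto\exp(q\bar g_j/T^2).$$

Then $\gamma\to\beta^2/4$. Uniformly in $j$, both $g_n(t_j)$ and $S(t_j)/n-\beta^2t_j^2/4$ differ from $\bar g_j$ by $o(T^2+t_j^2)$. The entropy of $\pi$ is at most $2\log q$, so

$$\sum\pi_j\bar g_j\ge\max_j\bar g_j-2T^2q^{-1}\log q\ge G_n-o(T^2).$$

Since $\bar g_j\le CT^2-\frac12\gamma t_j^2$, this also gives $\sum\pi_jt_j^2=O(T^2)$. Therefore

$$\sum\pi_jg_n(t_j)=G_n+o(T^2). \tag{4.3}$$

Write $D_j,d_j,e_j$ for the quantities at $t_j$. The gain of the empirical rule is the left side of (4.3) minus

$$E\sum(\hat\pi_j-\pi_j)D_j^2+2E(\hat A_0\Lambda),\qquad\text{where }\Lambda=\sum(\hat\pi_j-\pi_j)D_j. \tag{4.4}$$

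Let $\lesssim$ denote an inequality up to a constant times a fixed power of $q$. Every such power is $o(m)$, so it suffices to show that both terms of (4.4) are $\lesssim T^2/m$ in modulus.

Changing the scores $\hat g_j$ by at most $\varepsilon$ changes the weights by at most $2q\varepsilon/T^2$ in $\ell^1$ norm. The functions $e_j$ and $d_t$ are bounded, so (4.2) gives

$$\{E(\hat g_j-\bar g_j)^2\}^{1/2}\lesssim T/n+T^2n^{-1/2}\lesssim T^2/m,\qquad ED_j^4\lesssim T^4+T^2/n^2\lesssim T^4 .$$

Thus $E(\sum|\hat\pi_j-\pi_j|)^2\lesssim m^{-2}$, and the Cauchy–Schwarz inequality deals with the first term of (4.4).

For the second term, let a superscript minus denote deletion of the term $i=1$ from every sum over the data, the divisors being unchanged. By symmetry and independence,

$$E(\hat A_0\Lambda)=E\{a(X_1)(\Lambda-\Lambda^-)\},$$

and

$$\Lambda-\Lambda^-=n^{-1}\sum(\hat\pi_j^--\pi_j)d_j(X_1)+\sum(\hat\pi_j-\hat\pi_j^-)D_j. \tag{4.5}$$

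Deletion changes $\hat g_j$ by an amount $\lesssim e_j(X_1)/n^2+T^2/n$. Hence

$$\sum|\hat\pi_j-\hat\pi_j^-|\lesssim Z,\qquad\text{where }Z=m^{-2}\sum e_j(X_1)+n^{-1},$$

and $EZ\lesssim n^{-1}$. In particular $E\sum|\hat\pi_j^--\pi_j|\lesssim m^{-1}$.

The weights $\hat\pi_j^-$ are independent of $X_1$. By the last relation in (4.2), the first sum in (4.5) therefore contributes $\lesssim T^2/m$. In the second sum, $|D_j|\le|D_j^-|+C/n$. This bound is independent of $Z$ and has mean $\lesssim T$, so the contribution is $\lesssim T/n=T^2/m$. The first assertion follows.

If $a$ is Lipschitz outside a ball, then $e_t(x)\le Ct$ outside a larger ball $\mathcal B$. Since $Ee_t(X)/t\to\infty$, we have $Ee_t(X)\asymp\int_{\mathcal B}e_t(x)\,dx$ for every continuous positive $f$ under consideration. This integral is bounded and continuous for $t>0$, and exceeds $nt^2$ for small $t$. The largest root $T_n$ of

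$$\int_{\mathcal B}e_t(x)\,dx=nt^2$$

therefore exists, tends to zero and satisfies (4.1). This completes the proof.

The randomization can be removed. By Jensen's inequality, the estimate $\sum\hat\pi_j\hat A_{t_j}$ has mean square error no larger than that of $\hat A_{\hat t}$.
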